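# SYNONYMY IN MATHEMATICAL SEMANTICS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We shall determine when a family of images has a finite-state language with exactly one sentence for each image.

The families will be those that are definable in monadic second-order logic and can be described with bounded memory. There turn out to be just two obstacles, integer partitions and necklaces.

When synonyms cannot be avoided we find how many are needed. For images of size n the least possible number is either of exact order nᵈ, with d a computable integer, or exponential.

We shall also see that synonyms can be avoided exactly when every definable subfamily has a rational counting series.

## 2. Introducing the problem of synonyms

2.1. Grenander (1981, Chapter 9) treats semantics as a map from a finite-state language to an algebra of images, an image being a labelled graph up to isomorphism. He calls the map *perfect* if every sentence has a meaning and every image is meant. He notes that bijective maps always exist, by cardinality, but that a useful map must have enough structure to be held in a finite memory. He also singles out reference to identical generators as an intrinsic difficulty.

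This leaves open whether the structure and the bijectivity can be had together. A sentence must begin somewhere and mention things in some order, while an image offers neither a beginning nor an order.

2.2.1. Bojańczyk and Pilipczuk (2016) showed that graphs of bounded treewidth can be decomposed within monadic second-order logic. Iosif and Zuleger (2026) characterized the definable context-free classes. These results allow many parses of one graph.

Zou et al. (2026) obtain one description per graph when the vertices are numbered, using the numbers to break ties. For unnumbered graphs there are the canonization algorithms of Lokshtanov et al. (2017) and Elberfeld and Schweitzer (2017). They do not make the canonical forms into a regular or context-free language, and in general this cannot be done.

2.2.2. Regular normal forms are known in special cases, such as partially commuting words; see Anisimov and Knuth (1979). The use of counting series to exclude unambiguous grammars is due to Chomsky and Schützenberger (1963) and Flajolet (1987). Antolín and Ciobanu (2017) apply it to conjugacy classes, which grow like necklaces. We borrow this argument. What is new is its converse, together with the exact degree of synonymy.

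The degrees resemble those found by Weber and Seidl (1991) for the ambiguity of a given automaton. Here the optimum is taken over all languages and all semantic maps.

2.2.3. The main structural step, in Section 6, says that a connected graph of bounded pathwidth with no small definable set is a ring. It is a logical counterpart of the theorem of DeVos and Mohar (2011) on vertex-transitive graphs, but it assumes no automorphisms.

## 3. Formalization through definable worlds

3.1. A *graph* is a finite structure with finitely many kinds of vertex colours and directed edges. Grenander's configurations are graphs, with generators as vertices and bonds as edges. An *image* is an isomorphism class, and its size is its number of vertices.

Adjacency, connectedness and pathwidth refer to the underlying undirected graph. A graph has *pathwidth* at most k if it has a sequence of *bags*, each of at most k+1 vertices, such that every edge lies in a bag and the bags containing a given vertex form a nonempty interval. We write ∂D for the set of vertices outside D that are adjacent to D.

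3.2. *Definable* means definable in monadic second-order logic with modular counting. The *rank* of a formula bounds its quantifier depth and its moduli. The *type* of rank q of a graph, possibly with distinguished vertices, is the set of formulas of rank at most q that it satisfies. We write ≡ for equality of types.

A *world* is a nonempty definable class of images. Throughout, 𝒲 is a world of pathwidth at most k, defined by a sentence of rank q. Types have rank q unless otherwise stated.

3.3. A *processor* is a deterministic finite automaton with finitely many registers. Each transition carries a finite list of instructions of two kinds:

a) create a vertex with given colours and place it in register i, whose former occupant remains in the graph;

b) draw an edge of a given kind from the occupant of register i to that of register j, if both exist.

This is Grenander's semantic processor with a bounded table of open bonds. It defines a *finite-state semantic map* from its accepted sentences to images. The map is *perfect* for 𝒲 if its range is 𝒲. Its *synonymy* is

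$$s(n)=\max_{|I|\le n}\#\{\text{sentences meaning } I\}.$$

3.4. We use five standard facts. For the logical ones see Courcelle and Engelfriet (2012).

(F1) There are finitely many types of each rank. The type of a disjoint union is computable from the types of its parts. The same holds for identifying distinguished vertices, and for changing edges or colours by a quantifier-free rule.

(F2) A definable property of the graph written by a processor describes an effectively regular set of words. The property may also mention the positions at which vertices were created, and finite annotations of the letters.

(F3) A processor with w registers writes only graphs of pathwidth less than w. Conversely, there is a *universal processor* with w registers, whose letters perform all possible steps that create at most w vertices. For w = k+1 it writes every graph of pathwidth at most k, one vertex per letter.

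(F4) Having pathwidth at most p is definable, by finitely many excluded minors.

(F5) Among the smallest sets meeting every path from X to Y there is a unique one closest to X. The same holds if only sets disjoint from X∪Y are admitted, provided one exists. When its size is bounded, a fixed formula defines it from X and Y.

By (F2) and (F3), a world has a perfect finite-state map if and only if its pathwidth is bounded, and it then has one with s(n) = 2^{O(n)}. It is decidable whether a sentence holds in all graphs of pathwidth at most k. One can also decide whether the sets satisfying a given formula in these graphs have bounded size, and compute the maximum.

3.5. A *piece* is a graph with extra colours that record its edges to an ordered list of outside vertices, its *anchors*. Any vertex set D of a graph is a piece once ∂D is ordered. We write K[D₁,…,D_d] for the result of attaching disjoint pieces to specified lists of vertices of K, after which the extra colours are forgotten. By (F1), replacing a piece by one of the same type preserves membership in 𝒲.

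A *tube* is a graph with two disjoint nonempty lists of distinct vertices, its left and right *ends*. The product PQ identifies the right end of P with the left end of Q, provided that these induce the same labelled graph. The *ring* ⟨P⟩ identifies the two ends of P, which become its *seam*. Tubes and rings may carry the colours of a piece.

Given finitely many connected tubes, their products and the rings of their products form definable classes, also with the number of factors prescribed modulo N. To see this, apart from finitely many short products, give the factors five colours so that factors at distance at most two differ. A formula guesses the union of the factors of each colour and the role of each vertex. The factors are then components of these unions, and the formula checks how they are glued and that the whole is connected.

## 4. Two sources of synonyms

4.1. A *ray* is an infinite definable class with at most one member of each size, up to isomorphism.

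**Definition 1.** 𝒲 *contains partitions* if there are a graph K, a ray of connected pieces and an integer N ≥ 1 with the following property. Whenever N divides m, attaching any m members of the ray to one fixed list of vertices of K gives a member of 𝒲.

4.2. Let U and V be connected tubes of equal size whose four ends induce the same labelled graph. Suppose that every anchor has a neighbour in U and in V, and let N ≥ 1. The pieces

$$\langle w\rangle,\qquad w\in\{U,V\}^m,\quad m\equiv 1 \pmod N,$$

form a *necklace family* if ⟨w⟩ determines the word w up to rotation and reversal. We call m the *length*. A member of length m has um vertices for a fixed u, and there are Θ(2ᵐ/m) such members.

**Definition 2.** 𝒲 *contains d necklaces* if there are a graph K and d necklace families such that K[R₁,…,R_d] ∈ 𝒲 for every choice of Rᵢ from the i-th family. Let d(𝒲) be the supremum of these d.

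4.3. We can now state the results.

**Theorem 1.** *Let 𝒲 be a world of bounded pathwidth.*

(i) *If 𝒲 does not contain partitions and d = d(𝒲) is finite, then some perfect finite-state map has s(n) ≤ (n+1)ᵈ, and every perfect finite-state map has s(n) = Ω(nᵈ).*

(ii) *Otherwise every perfect finite-state map has s(n) ≥ 2^{cn} for some c > 0 and all large n.*

*From k and a sentence defining 𝒲 one can decide which case holds. In case* (i) *one can compute d and an optimal processor.*

The *counting series* of a class is Σ aₙxⁿ, where aₙ is its number of images of size n.

**Theorem 2.** *For a world 𝒲 of bounded pathwidth the following are equivalent.*

(a) *𝒲 has a bijective finite-state semantic map.*

(b) *𝒲 has a perfect finite-state map with s(n) = o(n).*

(c) *Some context-free (hyperedge replacement) grammar generates 𝒲 with exactly one derivation tree per image.*

(d) *Every definable subclass of 𝒲 has a rational counting series.*

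(e) *Every definable subclass of 𝒲 has an algebraic counting series.*

(f) *𝒲 contains neither partitions nor a necklace.*

The proofs are completed in Section 8.

## 5. Synonyms that cannot be avoided

5.1. Fix a perfect map for 𝒲. We may assume that s(n) is always finite. All automata will be deterministic and without useless states. Every cycle then creates a vertex, so the length of a sentence and the size of its meaning have the same order. Positive constants c and C may change from line to line.

**Lemma 1.** *If 𝒲 contains partitions, then s(n) ≥ 2^{cn} for large n.*

Proof: The graphs in Definition 4.1 form a definable class. Let a(n) count those of size at most n. Each is determined by the sizes of its pieces, so the bound for integer partitions gives a(n) = 2^{o(n)}.

Any j members of the ray give Ω(nʲ) admissible multisets, and a graph arises from at most n^{|K|} multisets. Hence a(n) grows faster than every polynomial.

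The sentences with these meanings therefore form a regular language of superpolynomial growth. Such a language has at least 2^{cn} words of length at most n for large n. They share 2^{o(n)} meanings. Q.E.D.

5.2. For necklaces we weight the sentences so as to cancel the exponential growth.

**Lemma 2.** *If 𝒲 contains d necklaces, then s(n) = Ω(nᵈ).*

Proof: Let d ≥ 1, and let Δ bound the degrees of ring vertices, edges to anchors included. Use only lengths at least m₀, where m₀ is so large that all anchors have degree above Δ and all rings are larger than K. The rings are then exactly the components with more than |K| vertices in the subgraph of vertices of degree at most Δ. A graph thus has at most d!|K|! presentations as K[R₁,…,R_d].

Annotate each sentence with a presentation of its meaning, and take an automaton for the annotated sentences. Give a transition the vector whose i-th coordinate is the number of vertices it creates in Rᵢ, divided by uᵢ. Give it weight 2 raised to minus the sum of the coordinates. The vector of an accepted path is then the list m = (m₁,…,m_d) of lengths. For admissible m, the total weight w(m) of the paths with vector m satisfies

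$$\frac{c}{m_1\cdots m_d}\le w(m)\le \frac{C\,s(C|m|)}{m_1\cdots m_d}.\tag{5.1}$$

Consider a strongly connected component whose weight matrix has spectral radius λ > 0. By Perron–Frobenius, the weight of a path of length t inside it is, up to a bounded factor, λᵗ times its probability in an irreducible Markov chain. If some λ exceeds 1, then (5.1) makes s exponential, and we are done.

Otherwise call the components with λ = 1 *critical*. Each has a *drift* δ, the stationary mean of its vectors. By the large deviation bound for finite chains, the paths of length t ≤ Cn whose vector differs from tδ by more than εn have weight exponentially small in n.

Some accepted path meets d critical components with linearly independent drifts. If not, the drifts met by any accepted path span one of finitely many proper subspaces. Choose large admissible m at distance at least ε|m| from all of them. A path with vector m must spend Ω(|m|) steps in a noncritical component, or deviate by Ω(|m|) in a critical one. There are only polynomially many choices for the times at which it changes component. So w(m) is exponentially small, against (5.1).

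Fix such a path, with drifts δ₁,…,δ_d. At a fixed state of the j-th component insert a closed path of length tⱼ ∈ [n,2n], with vector within εn of tⱼδⱼ. For every tⱼ divisible by the period, these closed paths have total weight at least c.

The drifts are nonnegative and span ℝᵈ. For small ε, every coordinate of the resulting vector is therefore of order n. Hence

$$\sum_{cn\le m_1,\dots,m_d\le Cn} w(m)\ \ge\ c\,n^d.\tag{5.2}$$

By (5.1) the left side is O(s(Cn)). Q.E.D.

**Lemma 3.** *If 𝒲 contains d necklaces for every d, all from one family, then s(n) ≥ 2^{cn} for large n.*

Proof: We may assume (5.2) for every d, since otherwise s was already shown to be exponential. Fix Δ as above, and a minimum length that gives all anchors degree above Δ.

In any graph, a *visible ring* is a component of the subgraph of vertices of degree at most Δ that, for some order of its anchors, belongs to the family and has at least this length. Give a graph, and each sentence meaning it, weight 2 raised to minus the total length of its visible rings.

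Fix a constant a, and let M ≥ 2 and j ≥ 1. Consider the graphs in 𝒲 of size at most aMj whose visible rings and remaining vertices together number at most aj. Contracting the rings, and labelling their edges to the anchors, leaves one of at most C^{aj} graphs, by (F3). For t ≤ aj rings we have

$$\sum_{m_1+\dots+m_t\le aMj}\ \prod_i \frac{C}{m_i}\ \le\ e^{aj}\Big(C\sum_m \frac{e^{-m/M}}{m}\Big)^t .$$

So these graphs have total weight at most

$$(C\log M)^{aj}.\tag{5.3}$$

Annotate every sentence with the vertices of its visible rings. Call a letter *exceptional*, and annotate it so, if it begins a visible ring or creates a vertex outside these rings. The annotation is unique and definable. Take an automaton for the annotated sentences, weight its transitions accordingly, and consider the strongly connected components left after deleting exceptional transitions.

If one has spectral radius above 1, the accepted paths obtained by looping in it have exponential total weight. Then (5.3) with j = 1 finishes the proof.

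Otherwise, paths of length O(n) with boundedly many exceptional letters and fewer than d visits to critical components have total weight O(n^{d−1}). By (5.2), some accepted path makes d such visits. Take d larger than the number of states. Then some state z of a critical component lies on a closed path γ containing an exceptional letter.

Choose paths α from the start to z and β from z to acceptance, and consider

$$\alpha\,\omega_1\gamma\,\omega_2\gamma\cdots\omega_j\gamma\,\beta ,$$

where each ωᵢ is a closed path at z inside its component, of length at most M. These paths are distinct, and have total weight at least (cM)ʲ for large M. Their meanings fall under (5.3) with a independent of M and j. Hence

$$s(aMj)\ \ge\ \big(cM/(C\log M)^a\big)^j.$$

Fix M so large that the base exceeds 1. Q.E.D.

## 6. Configurations without landmarks

6.1. We shall argue with sequences of graphs of pathwidth at most k whose sizes tend to infinity. The index is suppressed, and we pass to subsequences freely. *Bounded* means bounded along the sequence. *Many* and *far* mean tending to infinity.

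We first recall the three-branch argument familiar from graph searching; see Ellis, Sudborough and Turner (1994). In a path decomposition of width at most p, a connected set of pathwidth p contains a whole bag. Given three disjoint such sets, the middle one of their three bags separates the other two sets. Hence:

(T) *If three disjoint connected sets have pathwidth at least p, and any two are joined by a path avoiding the third, then the graph has pathwidth greater than p.*

6.2. Given a sequence G, let p be the largest integer for which there are many disjoint connected sets of pathwidth at least p. Call such connected sets *thick*, and call connected sets of pathwidth greater than p *heavy*.

There are only boundedly many disjoint heavy sets, and each meets an interval of bags. Boundedly many bags therefore pierce all these intervals. Their union Z is a bounded set meeting every heavy set.

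By (T), disjoint thick sets avoiding Z have an adjacency graph with no cycle and no vertex of degree three. It is thus a union of paths. If F⁻, F, F⁺ are consecutive, their union has pathwidth p. The middle bag must belong to F, since F is adjacent to both other sets. So at most p+1 vertices of F separate F⁻ from F⁺ in the union.

More generally, let disjoint connected sets, called *blocks*, have an oriented path or long cycle as their adjacency graph. Let F be the union of a run of consecutive blocks, flanked by blocks F⁻ and F⁺. A *gate* in F is an inclusion-minimal set S ⊆ F separating F⁻ from F⁺ in F⁻∪F∪F⁺. The vertices of F∖S in the component of F⁺ lie *after* S, and the other vertices of F∖S lie *before* it.

If at least one block lies between the runs of two gates S and S′, the gates and the vertices between them form a tube [S,S′]. It is connected. Indeed, minimality gives each gate vertex a neighbour in the components of both flanks, and all other components are adjacent to the gate.

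**Lemma 1.** *Every infinite definable class of bounded pathwidth contains a ray.*

Proof: Take a sequence G in the class, and colour G−Z by its edges to Z. Use types of the rank of the defining sentence.

If G−Z has many components, many have the same type. Types under disjoint union form a finite semigroup. So for some N, adding any multiple of N copies of one such component to a fixed G preserves its type. This gives a ray.

Otherwise some component contains many disjoint thick sets. Extend them to a partition of that component into blocks. These form a long path with gates of at most p+1 vertices. Ramsey's theorem gives three gates whose three tubes have the same type. The first tube E satisfies EE ≡ E. Replacing it by Eʲ, j ≥ 1, gives a ray, by 3.5. Q.E.D.

6.3. We now come to the structural result.

**Theorem 1.** *Given the signature, k and q, there is an integer b such that every connected graph G of pathwidth at most k satisfies* (A) *or* (B).

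(A) *A formula of rank at most b defines a nonempty set of at most b vertices, called a* landmark.

(B) *G = ⟨P⟩ for a connected tube P with P^{N+1} ≡ P for some N ≥ 1. Moreover, a formula of rank at most b, with one vertex as parameter, defines a set T of at most b vertices that contains the seam. No component of G−T is adjacent in P to both ends.*

Proof: Otherwise take a sequence of counterexamples for b = 1, 2, …. Their sizes tend to infinity. Along the sequence, a bounded set defined by a fixed formula is eventually empty. We shall derive (B) with bounded b.

*Step 1: blocks.* Choose a constant a ≥ |Z|+3. By (T), a vertex adjacent to a disjoint thick sets not containing it must lie in Z. These vertices form a bounded definable set, so there are none.

Extend a largest family of disjoint thick sets to a partition of G into connected blocks. Let Γ be their adjacency graph. By maximality, a union of j blocks contains at most j disjoint thick sets.

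Call a block *special* if it meets Z, and *ordinary* otherwise. A special block F has bounded degree in Γ. Each vertex of F∩Z is adjacent to fewer than a other blocks. By (T), each component of F−Z is adjacent to at most two ordinary blocks. If F had many neighbours, we could therefore match many components of F−Z with distinct adjacent ordinary blocks. The matched unions are disjoint thick sets, each adjacent to F∩Z, which is impossible.

Thus Γ has bounded degree, and its ordinary blocks form boundedly many paths. All but boundedly many blocks are *plain*, meaning ordinary with exactly two neighbours, both ordinary. Each plain block has a gate of at most p+1 vertices.

*Step 2: defining nearness.* Call a connected set W *r-small* if |∂W| ≤ r and W contains at most r disjoint thick sets. This is definable for each r. A block meeting W either lies in W or meets ∂W. So an r-small set meets at most 2r blocks.

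Conversely, a connected union of boundedly many blocks lies in an r-small set with r bounded. Enlarge the union by adjacent non-plain blocks as long as possible. Delete a gate in every block adjacent to the result, and take the component containing the union. This component stays within boundedly many blocks and has bounded boundary. Fix r so that every block lies in an r-small set.

Let X be nonempty and meet boundedly many blocks. Let Y(X) consist of the vertices neither in nor adjacent to an r-small set meeting X. It contains every block at distance more than 2r from those meeting X, so it is nonempty.

Cover the blocks meeting X by one r-small set each. The boundary of the union is bounded, avoids X∪Y(X), and separates X from Y(X). Then (F5) gives a bounded separator T(X), disjoint from X∪Y(X) and definable from X. It is nonempty because G is connected. Consequently:

(L) *A nonempty set defined by a fixed formula meets many blocks.*

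*Step 3: Γ is a cycle.* A block together with three neighbours is heavy, by (T), and lies in an r′-small set for a constant r′. Every heavy r′-small set meets Z. Their union is therefore a definable set meeting boundedly many blocks, and by (L) it is empty. So Γ is a path or a cycle.

Suppose it is a path. Call x *inner* if deleting some r-small set containing x leaves two components, each with more than 2r disjoint thick sets. No vertex of the first block is inner, while every vertex more than 4r blocks from both ends is inner. The vertices that are not inner contradict (L).

*Step 4: arcs.* For a vertex v let X_v be the union of the r-small sets containing v. It contains the block of v, and Y(X_v) contains all blocks at distance more than 4r. So T(X_v) contains a gate in the run of 4r blocks following that of v, for either orientation of Γ.

From now on we use only these gates. Their sizes have a common bound β, and each lies in an r₁-small set for a constant r₁.

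An *arc* is a tube induced on a set A ⊆ G such that:

- only its ends have neighbours outside A;
- each end has at most β vertices and lies in an r₁-small set;
- both A and its complement contain more than 4r₁ disjoint thick sets.

This notion is definable, and tubes between far gates are arcs. Each end of an arc lies in a *zone* of 2r₁ consecutive blocks. A run of blocks outside the zones is connected, so it lies inside A or is disjoint from A. The third condition forces one run of each sort. Thus an arc consists of an *inner run* and parts of the two zones bordering it.

Let Σ be the finite monoid of types of tubes with ends of size at most β, with an identity adjoined and a zero for undefined products. Reversing tubes is an anti-automorphism of Σ. Among the types of arcs choose τ with |ΣτΣ| least.

Apply (L) to the union of the ends of the inclusion-minimal arcs of type τ. We obtain many such arcs with one chosen end each, the chosen ends being far apart. Orient Γ so that many of the chosen ends are initial ends. List these arcs in order as A₁, A₂, …. Choose a gate Sᵢ about halfway between the initial end of Aᵢ and the preceding one.

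*Step 5: the type of the ring.* Colour a pair i < j by the type of [Sᵢ,Sⱼ] and by which of the following holds.

1. The run of Sⱼ, with its flanks, lies in the inner run of Aᵢ. In this case record also the type of the portion of Aᵢ up to Sⱼ.
2. The final zone of Aᵢ comes before that run and its flanks.
3. Neither holds. For each i this happens for at most one j.

Ramsey's theorem gives four indices, renamed 1, 2, 3, 4, all of whose pairs have the same colour. Case 3 is impossible.

In case 1, replace the portion of A₁ up to S₃ by the portion of A₂ up to S₃. This gives a strictly smaller arc of the same type, against minimality.

So case 2 holds. The common type e of the tubes [Sᵢ,Sⱼ] is idempotent, and has τ or its reverse as a factor.

Let f be the type of the arc [S₃,S₂], which goes round the cycle. It begins with [S₃,S₄] and finishes with [S₁,S₂], so f = efe. Hence

$$\Sigma f\Sigma\subseteq\Sigma e\Sigma,\qquad |\Sigma e\Sigma|\le|\Sigma\tau\Sigma|\le|\Sigma f\Sigma|.$$

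It follows that e = xfy = (exe)f(eye) for some x and y. So f is invertible in the finite monoid eΣe, and f^N = e for some N ≥ 1.

The connected tube P = [S₃,S₂][S₂,S₃] has type f, and G = ⟨P⟩. Its seam S₃ lies in some T = T(X_v). A connected set adjacent in P to both ends meets both X_v and Y(X_v), so it cannot avoid T. This is (B). Q.E.D.

6.4. Call a connected piece *narrow* if it has pathwidth at most k and at most 2k+3 anchors, each with a neighbour in it. Fix b so that the theorem holds for all narrow pieces.

Consider connected tubes in these signatures with pathwidth at most k+2b and ends of size at most b. For each idempotent type that they realize, fix one such tube E. The rings

$$\langle E^jQ\rangle,\qquad j\ge0,\quad |Q|\le 4|E|^2,$$

lie in finitely many rays. A narrow piece is *periodic* if it is one of these rings for some order of its anchors. It is *wild* if it satisfies (B) and is not periodic. Both notions are definable, since a formula can guess the seam and the way it is cut open.

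**Lemma 2.** *For every wild piece there is a necklace family all of whose members have its type.*

Proof: Write the piece as ⟨P⟩ according to (B). Let E be the chosen tube with E ≡ P^N, and put M = EPE. An *occurrence* of M is an induced copy in which only the ends have outside neighbours.

Suppose M occurs in the two-way infinite product ⋯EEE⋯. The two outer factors of M are connected, and meet at most two runs comprising at most 4|E| factors of this product. Each remaining run is connected and avoids the ends of M, so it lies inside or outside the occurrence. The two infinite runs lie outside.

Hence P has at most 4|E|² vertices, or it contains a run Eʲ that avoids its ends and whose complementary tube in ⟨P⟩ has at most 4|E|² vertices. Either way ⟨P⟩ is periodic. So M does not occur in ⋯EEE⋯.

For large h put

$$U=(ME^{h})^{N-1}ME^{2h}ME^{5h},\qquad V=(ME^{h})^{N-1}ME^{3h}ME^{4h}.$$

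A word w in U and V of length 1 modulo N contains P a number of times congruent to 1 modulo N. So ⟨w⟩ ≡ ⟨P⟩.

Every occurrence of M in ⟨w⟩ meets a displayed copy of M, since otherwise it would lie inside a power of E. Delete the union of all occurrences. Each gap E^{ih} leaves one component with |E^{ih}| − O(1) vertices, and all other components have O(1) vertices, the constants being independent of h.

Two of the large components are at distance O(1) in ⟨w⟩ if their gaps are consecutive, and at distance at least h otherwise. For large h the ring therefore determines its cyclic sequence of gaps up to reflection. The gaps with i = 2 and i = 3 then determine w up to rotation and reversal. Q.E.D.

## 7. Construction of semantic maps

7.1. Let d be the supremum, over G ∈ 𝒲, of the number of disjoint, pairwise nonadjacent wild pieces in G. By Lemma 6.2 these pieces can be replaced independently by necklaces, so d ≤ d(𝒲).

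In this section we assume that d is finite and that 𝒲 does not contain partitions. We shall mark at most d vertices of each graph, and give each marked image exactly one sentence.

7.2. We first describe how to take a connected piece D apart. It will either be declared *terminal* or be given a nonempty subset, its *head*. The rules do not depend on the order of the anchors, and only the last one consults the marks.

(a) If D has at least 2k+4 anchors, work in D∪∂D without the edges inside ∂D. For all L, R ⊆ ∂D take the smallest set meeting every path from L to R that is closest to L. The head is the intersection of D with the union of these sets.

(b) If D is narrow and periodic, it is terminal.

(c) If D is narrow, is not periodic and has a landmark, its head is the union of its landmarks.

(d) Otherwise D is wild. It must contain exactly one marked vertex v, or the construction fails. The head is the union of all sets of at most b vertices defined in D from v by formulas of rank at most b. In particular it contains v.

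Rule (a) and the following lemma are adapted from Lokshtanov et al. (2017).

**Lemma 1.** *In* (a) *the head is nonempty, and each component C of the rest of D has |∂C| ≤ |∂D|.*

Proof: Order the anchors by their first bags in a path decomposition. One bag separates the first k+2 from the last k+2. A smallest separator of these two groups therefore misses an anchor in each. These two anchors are joined through D, so the separator meets D.

Now delete the separators one at a time. Let C be a current component. Let the next separator be T = A∩B, where the sides A ⊇ L and B ⊇ R cover the graph and no edge joins A∖B to B∖A. By symmetry, consider a new component C′ ⊆ C∩A.

The set (T∖C)∪(∂C∖A) also separates L from R, so |T∩C| ≤ |∂C∖A|. Since ∂C′ ⊆ (∂C∩A)∪(T∩C), we get |∂C′| ≤ |∂C|. Q.E.D.

The heads in (c) and (d) have size at most some b′, because there are finitely many inequivalent formulas of rank b. All pieces arising from the rules thus have at most κ = 2k+3+b′ anchors. Their heads are bounded and definable.

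7.3. Consider connected pieces of pathwidth at most k with at most κ anchors. Choose t₀ so that any of them with more than t₀ vertices shares its type with infinitely many others. Call these pieces *large*.

**Lemma 2.** *For G ∈ 𝒲 and |X| ≤ κ, the number of large components of G−X with boundary X is bounded.*

Proof: Otherwise arbitrarily many have one type. By Lemma 6.1 this type contains a ray of connected pieces. By (F1) there is an N such that, once enough components of this type are present, adding any multiple of N of them preserves the type of the graph. Then 𝒲 contains partitions. Q.E.D.

We now build a tree of *parts*. The root is all of G, with empty head. To find the children of a part, remove its head. Every large component is a child, and is treated by (a)–(d). The other components are grouped into *bundles*, two belonging together if they have the same boundary and are isomorphic over it. Each bundle is a terminal child.

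By Lemma 2 the number of children is bounded. All terminal parts lie in a fixed finite list of rays. Incomparable parts are disjoint and nonadjacent, and the boundary of a part lies in the heads of its ancestors.

A marking is *good* if it has at most d marks, the construction does not fail, and every mark is used in rule (d).

**Lemma 3.** *Every G ∈ 𝒲 has a good marking.*

Proof: Whenever a branch first reaches rule (d), at a part D₁ = ⟨P⟩, mark the parameter vertex supplied by (B). The head then contains T.

Suppose that rule (d) is reached again at a descendant D₂. It is connected and avoids T, so it lies in P, avoids the ends, and is adjacent to at most one of them. Replace D₁ by ⟨Pᵐ⟩, where m ≡ 1 (mod N) and m > d. The new graph belongs to 𝒲 and has m disjoint, pairwise nonadjacent copies of the wild piece D₂. This is impossible.

The parts treated by (d) are thus incomparable, and there are at most d of them. Q.E.D.

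7.4. To read the tree with bounded memory we must limit its branching. Choose ρ ≥ q so large that formulas of rank ρ express, in a marked piece, whether it is large, which rule applies, whether a given list is its head, and how many marks it has, up to d+1. The *kind* of a nonterminal part other than the root is its set of types of rank ρ under all orders of its anchors.

**Lemma 4.** *Under a good marking, no part has two incomparable descendants of its own kind.*

Proof: Suppose D has such descendants D₁ and D₂. All three have the same number of marks, hence none. Replace D₁ and D₂ by copies of D, with anchors ordered so that the types agree. By (F1) the graph stays in 𝒲 and every ancestor keeps its rule and its head.

Repeating this gives well-marked graphs with 2ʰ distinct head vertices at depth O(h). We show that the number of head vertices up to depth h is in fact polynomial in h. The pumping argument is of the sort used for polyregular functions by Bojańczyk (2023).

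Let φ(X,y) say that |X| ≤ κ and that y is in the head of a large component of G−X with boundary X. By Lemma 2, for each X at most some constant number of vertices satisfy φ in a marked graph of 𝒲. Add this bound as a clause of φ, so that it holds in every graph.

Write graphs with one vertex per letter, as in (F3). By (F2), an automaton recognizes φ on words annotated with X and y. Map unannotated words to its transition monoid. By the theorem of Simon (1990), each word has a factorization tree of height at most a constant H, in which the children of any node with more than two children all map to one idempotent.

Suppose φ(X,y) holds, and a node containing y is neither a first nor a last child. Then it or an adjacent sibling meets X. For otherwise we could repeat its factor any number of times and place y in any copy. The idempotent siblings would absorb the other copies, so φ would have unboundedly many solutions.

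Apply this with X the boundary of a part. By induction on h, if y is in a head at depth at most h, then every node containing y is among the first h or last h children of its parent. There are at most (2h)^H such vertices, a contradiction. Q.E.D.

7.5. Call a child of D *principal* if its subtree contains a part of the kind of D. By Lemma 4 there is at most one. The other children are *secondary*, and their subtrees contain fewer kinds than that of D. All children of the root are secondary.

A *timetable* assigns times to the vertices as follows. The root starts at time 0.

- A terminal part starting at t receives the times t, t+1, …, one vertex at each, in any order.
- A nonterminal part starting at t has its whole head at time t. Its secondary children all start at t+1 and run in parallel. Its principal child starts as soon as the head and all secondary children have finished.

The starting and finishing times of parts are invariant under isomorphisms of marked graphs.

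A vertex is *live* at time t if it has time t, or has an earlier time and a neighbour of time at least t. Order each terminal part by first bags in a path decomposition. It then has at most k+1 live vertices at any time.

For a nonterminal part D, follow principal children to the last part D′ that has started. The live vertices of D lie in ∂D′, in the head of D′, or in its boundedly many secondary children. Induction on the number of kinds bounds the number of live vertices by a constant w. The universal processor with w registers can therefore write the marked graph according to a timetable, with one letter for each time.

Let L₀ consist of all words of this processor that write a well-marked graph of 𝒲 according to a timetable.

**Lemma 5.** *L₀ is regular. Two words of L₀ with the same marked image have equal length, and the set of such pairs, read in parallel, is regular.*

Proof: We use (F2). Guess the set of head vertices. If a head vertex x has time t, its part must be the component of x among the vertices of time at least t. This holds because the part is connected, starts at t, and has an earlier boundary.

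A formula checks, for the root and each set obtained in this way, that its head is correct, that its nonterminal children are again such sets, and that its terminal children contain no guessed head vertex. By induction from the root, these conditions force the true tree of parts. Kinds, principal children, the timetable rules and the conditions on the marks are then definable. So L₀ is regular.

Two words of L₀ have the same marked image if and only if there are:

1. a time-preserving isomorphism f between their marked subgraphs of head vertices;
2. a matching of their terminal parts that preserves starting and finishing times, such that f carries boundaries to boundaries and matched parts belong to a common listed ray for corresponding orders of their anchors.

Necessity follows from invariance. For sufficiency, matched parts have equal size and lie in one ray, so they are isomorphic over f. They carry no marks and are adjacent only to head vertices, so these isomorphisms together extend f.

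At most w head vertices occur, and at most w terminal parts start, at any time. Both correspondences can therefore be guessed as finite annotations of the pair of words, and the conditions on them are definable. Q.E.D.

**Theorem 1.** *Under the assumptions of* 7.1, *𝒲 has a perfect finite-state map with s(n) ≤ (n+1)ᵈ.*

Proof: Keep a word of L₀ only if no lexicographically smaller word of L₀ has the same marked image. By Lemma 5 the remaining language is regular, and it has exactly one sentence for each well-marked image.

Now let the processor omit the marks. By Lemma 3 its range is 𝒲. An image of size n has at most (n+1)ᵈ markings. Q.E.D.

## 8. The degree of synonymy

8.1. Proof of Theorem 4.1: Let d be as in 7.1. If 𝒲 contains partitions, apply Lemma 5.1. If d is infinite, arbitrarily many of the wild pieces have one type, and Lemmas 6.2 and 5.3 apply.

In the remaining case Theorem 7.1 gives s(n) ≤ (n+1)ᵈ. Lemma 5.2 then forces d(𝒲) ≤ d. So d = d(𝒲), and the same lemma gives the lower bound.

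For a given b, the conclusion of Theorem 6.1 is a definable property, and so can be tested as in 3.4. We find b by search, and then compute the tubes E, κ and t₀. By 3.4 we can compute d, finite or not, and test the bound in Lemma 7.2.

If that bound fails, 𝒲 contains partitions. It is the only consequence of the absence of partitions used in Section 7, and the rest of that construction is effective. Q.E.D.

8.2. Proof of Theorem 4.2: Theorem 4.1 shows that (a), (b) and (f) are equivalent.

Under (a), the sentences for a definable subclass form a regular language. Weighting each transition by x raised to the number of vertices it creates gives (d), and hence (e). A processor is also a right-linear hyperedge replacement grammar, so (a) gives (c).

Under (c), refine the nonterminals by types, using (F1). This gives a grammar with one derivation tree per image for any definable subclass. Its series is algebraic by the Chomsky–Schützenberger theorem, which is (e).

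It remains to derive (f) from (e). By Puiseux's theorem, a nonzero algebraic series is asymptotic to a constant times a power of r−x as x increases to its finite radius of convergence r. The class in Lemma 5.1 has r = 1, and its series grows faster than every power of 1/(1−x). The class in Lemma 5.2 with one necklace has Θ(2ᵐ/m) members of size |K|+um for admissible m, so its series has the order of log(1/(r−x)). Neither series is algebraic. Q.E.D.

8.3. Every degree occurs. The world of d disjoint cycles with black and white vertices contains d necklaces, since the gaps used in Lemma 6.2 can be written as runs of white vertices. Reading each cycle from an arbitrary vertex gives s(n) = O(nᵈ). By Lemma 5.2 this cannot be improved.

We can also settle the case of Grenander's full relation image algebras. There each generator has a level, its out-bonds must all be attached to suitable generators one level lower, and in-arities are unbounded. Assume that every generator occurs in some regular configuration.

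**Corollary 1.** *If all out-arities are zero, the algebra has a bijective finite-state semantic map. If the largest out-arity is one, perfect finite-state maps exist, and all have at least exponential synonymy. If it is at least two, there is no perfect map with bounded memory.*

Proof: In the first case, list the objects in sorted order.

In the second, the images are forests of bounded depth and so have bounded pathwidth. The stars formed by one object with repeated copies of one property form a ray, and all their disjoint unions are regular configurations. So the algebra contains partitions.

In the third, offer n distinct targets to each of two out-bonds of a generator, and use one copy of the generator for each pair of targets. This gives a subdivision of K_{n,n}, so the pathwidth is unbounded. Q.E.D.

Remark 1. Grenander's example with two objects and two properties, in his paragraph 6.3.2, belongs to the second case. No choice of finite-state language brings its synonymy below exponential.

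Remark 2. We have not classified context-free semantics for worlds of unbounded pathwidth. Nor do we know whether it is enough, in Theorem 4.2(d), to test the series of 𝒲 alone.
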